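# The Number of Passes Needed to Cluster a Random Cluster Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast algorithms for the random cluster graph model start from a slightly unbalanced vertex partition and amplify its imbalance in many rounds. We show that the rounds are unavoidable for algorithms that cannot store the graph, and we determine their number. Suppose that the graph is streamed in random order, its signal-to-noise ratio is a constant $\lambda>1$, and the memory is $n^{\alpha+o(1)}$ bits with $1\le\alpha<2$. Then $(1+o(1))(2-\alpha)\log n/g$ passes are necessary and sufficient for finding a vector correlated with the clusters, where $g>0$ solves $g=\lambda(1-e^{-g})$. The number of clusters may grow with $n$, and the lower bound is unconditional.

## 1 Introduction

In a *random cluster graph*, each of $n$ vertices receives an independent uniform label $\sigma_v\in\{1,\dots,m\}$, where $m\ge2$. The vertices with label $a$ form the cluster $V_a$, whose expected size is $k=n/m$. Each pair of vertices is an edge, independently, with probability $p$ if the labels agree and $r<p$ otherwise. We put $\Delta=p-r$ and assume $p,r\in[\frac14,\frac34]$.

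Shamir and Tsur [18] recover the clusters when $k=\Omega(\Delta^{-1}\sqrt n\log n)$. They build two vertex sets in which one cluster is slightly unbalanced, and amplify this imbalance for up to $\log n$ rounds. Only a few vertex sets are carried from one round to the next. Power iteration and belief propagation have the same form. We ask whether this gradual process is necessary, and what its best possible speed is.

We study the question in the streaming model. The pairs of vertices are listed in a uniformly random order, each with a bit that says whether it is an edge. An algorithm reads this list $T$ times and keeps $s$ bits between consecutive items. Its computation and randomness are unrestricted. From its final memory it produces a unit vector $h\in\mathbb R^n$, whose *overlap* with the clusters is
$$\mathrm{ov}(h)=\frac mn\sum_{a=1}^m\Big(\sum_v h_v\big(\mathbf 1[\sigma_v=a]-\tfrac1m\big)\Big)^2 .$$
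If $h$ is the normalized sign vector of a bisection $L,R$, the overlap is the mean square of the relative imbalances $(|V_a\cap L|-|V_a\cap R|)/k$. A blind guess has expected overlap $(m-1)/n$, and knowing the clusters gives overlap close to $1$.

To state the results, let $\bar p=r+\Delta/m$ and define the signal-to-noise ratio
$$\lambda=\frac{k^2\Delta^2}{n\,\bar p(1-\bar p)} .$$
Let $g(\lambda)$ be the largest solution of $g=\lambda(1-e^{-g})$. It is positive exactly when $\lambda>1$. Our main theorem bounds the speed of amplification.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for $s\ge n\ge3$, every algorithm with $T\ge 1$ passes and $s$ bits of memory satisfies*
$$E[\mathrm{ov}(h)]\le\big(mT(1+\lambda)\log n\big)^C\cdot\frac{s}{n^2}\cdot e^{g(\lambda)T}.$$

Both the starting value $s/n^2$ and the rate $g(\lambda)$ are attained.

**Theorem 1.2.** *Fix $\lambda>1$, $1\le\alpha<2$ and $\epsilon>0$, and let $m=n^{o(1)}$. There is a polynomial time algorithm that uses $O(n^\alpha\log^2n)$ bits and at most $(1+\epsilon)(2-\alpha)\log n/g(\lambda)$ passes, and has $\mathrm{ov}(h)\ge c$ with probability $1-o(1)$. The constant $c>0$ depends only on $\lambda$ and $\epsilon$.*

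Thus, in the setting of Theorem 1.2, the threshold number of passes is
$$T^*=\frac{\log(n^2/s)}{g(\lambda)} .$$
With $(1-\epsilon)T^*$ passes, every algorithm has expected overlap $n^{-\Omega(1)}$, and in particular cannot find the clusters. With $(1+\epsilon)T^*$ passes, constant overlap is possible. We have made no effort to reduce the constant $C$.

### 1.1 Previous Results

Imbalance amplification was used by Condon and Karp [9] for a constant number of clusters, and developed in [18] for a growing number. The value $\lambda=1$ is the Kesten–Stigum threshold, which was proposed in [10] as the limit of efficient recovery. For algorithms that reach it in sparse graphs, see [1] and its references.

The closest lower bound is due to Simchowitz, El Alaoui and Recht [20]. For a spiked Gaussian matrix, they show that each matrix–vector query multiplies the overlap by at most $\lambda^{O(1)}$. Their theorem does not restrict general streaming algorithms, since one pass can do more than one multiplication. Indeed, Lanczos iteration gains a factor $\lambda$ per pass, while Theorem 1.2 gains $e^{g(\lambda)}$. For $\lambda=10$ these factors are $10$ and about $22000$. Table 1 compares the bounds.

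| Source | Algorithms | Passes or queries |
|---|---|---|
| Folklore | Lanczos iteration, memory $n^{1+o(1)}$ | $\sim\log n/\log\lambda$ suffice |
| Simchowitz et al. [20] | Matrix–vector queries, Gaussian noise | $\Omega(\log n/\log\lambda)$ needed |
| Theorem 1.1 | All, memory $n^{\alpha+o(1)}$ | $\sim(2-\alpha)\log n/g(\lambda)$ needed |
| Theorem 1.2 | Polynomial time, memory $n^{\alpha+o(1)}$ | $\sim(2-\alpha)\log n/g(\lambda)$ suffice |

Table 1: The cost of constant overlap, for fixed $\lambda>1$.

Memory lower bounds for other planted problems appear in [12, 14, 17]. They address signals that are too weak for the usual iterative algorithms, whereas we need to count the rounds when these algorithms succeed. Streaming algorithms for clustering are studied in [22, 23], and the logarithmic cost of a random start is analyzed for particular one-pass algorithms in [6, 11]. We know of no earlier result that excludes even a bounded number of passes for all algorithms with memory $n^{1+o(1)}$ when $\lambda>1$.

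### 1.2 Outline of our approach

Suppose that a vector has a small overlap $\eta$. Multiplying it by the part of the adjacency matrix contained in a fraction $dt$ of the stream gives new evidence of strength $\lambda\eta\,dt$. Evidence from disjoint parts adds up, but reading a part again only replaces its old contribution. This suggests the equation
$$\eta(t)=\lambda\int_{t-1}^t\eta(u)\,du,$$
which is solved by $e^{g(\lambda)t}$. Our algorithm follows this scheme. It is a non-backtracking iteration (compare [15]) on blocks of the stream, with a serial update schedule like those used in decoding [19].

For the lower bound, we cut the stream into segments and each segment into pieces. We use the product structure of communication transcripts [3] and a discrete form of Fisher information, which was used for communication lower bounds in [4]. There are three main steps.

- **The starting value.** A segment holds far more than $s/n$ bits of information on the labels. We show that a short transcript exposes little of it, by revealing the segment one pair at a time and tracking conditional means. This is related to the entropy–drift method (see [13]).
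- **The rate.** After the first pass, the algorithm may align its estimate with the noise in a piece. However, one vector cannot be aligned with all the pieces of a segment. This gives the constant $\lambda$ without loss.
- **Many clusters.** When $m>2$, evidence concentrated on a few vertices can be worth more than evidence spread evenly. We bound this concentration up to a randomized stopping time.

The lower bound holds for every order in which the pairs at each vertex are spread evenly along the stream (condition (O) in Section 3). It does not cover orders that list a whole neighborhood at once.

Section 2 collects notation and known inequalities. Section 3 defines the evidence in a transcript, and Section 4 analyzes one segment. Theorem 1.1 is proved in Section 5 and Theorem 1.2 in Section 6. The main symbols are listed after the references.

## 2 Preliminaries

Logarithms are natural, and we omit floors and ceilings. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Relative entropy is denoted by $\mathrm{KL}$, and $E[f;\mathcal E]=E[f\mathbf 1_{\mathcal E}]$.

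Let $x_v=\sqrt m\,(e_{\sigma_v}-\frac1m\mathbf 1)\in\mathbb R^m$, and let $X$ be the matrix with rows $x_v$. Then $\langle x_u,x_v\rangle=m\mathbf 1[\sigma_u=\sigma_v]-1$ and $\mathrm{ov}(h)=\|X^\top h\|^2/n\le m$. If $G_{uv}$ is the edge indicator, put
$$Y_{uv}=\frac{G_{uv}-\bar p}{\sqrt{\bar p(1-\bar p)}},\qquad \beta=\sqrt{\lambda/n},\qquad A_{uv}=E[Y_{uv}\mid\sigma]=\beta\langle x_u,x_v\rangle .$$
Let $P_0$ be the law under which all pairs are independent edges with probability $\bar p$. The likelihood ratio of a pair $e$ given $\sigma$, relative to $P_0$, is $1+A_eY_e$.

A random vector $V$ has *convex concentration $b$* if $P[|f(V)-Ef(V)|\ge t]\le2e^{-t^2/b^2}$ for all convex 1-Lipschitz $f$ and all $t\ge 0$. We use the matrix Bernstein inequality [21] and the following results.

**Theorem 2.1.**

1. *(Talagrand; see [16].) A vector made of independent blocks, each with range of diameter at most $b$, has convex concentration $O(b)$.*
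2. *(See [16].) If $V$ has density $e^{-U}$ with $\nabla^2U\succeq b^{-2}I$, then every 1-Lipschitz image of $V$ has convex concentration $O(b)$.*
3. *(Adamczak [2].) If $V$ is centered and has convex concentration $b$, then for every square matrix $J$, with probability at least $1-2e^{-t}$,*
$$|V^\top JV-E[V^\top JV]|\le Cb^2(\|J\|_F\sqrt t+\|J\|t).$$

Convex concentration $b$ implies that the covariance has norm $O(b^2)$. Combining the tail bounds with the inequality $E_\nu f\le\mathrm{KL}(\nu\|\pi)+\log E_\pi e^f$ gives the following.

**Corollary 2.2.** *Let $V$ be centered with convex concentration $b$ under $\pi$, and let $H=\mathrm{KL}(\nu\|\pi)$. For every matrix $J$ (square in the second inequality),*
$$E_\nu\|JV\|^2\le Cb^2\big(\|J\|_F^2+\|J\|^2(H+1)\big),$$
$$E_\nu\big|V^\top JV-E_\pi[V^\top JV]\big|\le Cb^2\big(\|J\|_F\sqrt{H+1}+\|J\|(H+1)\big).$$

The last result is needed only in Section 6. Let $\mathsf s_1,\dots,\mathsf s_q$ be free semicircular elements of variance $a$. The trace of a word of length $l$ in them is $a^{l/2}$ times the number of noncrossing pairings of equal letters. A word is *reduced* if adjacent letters differ. Reduced words are orthogonal, and one of length $l$ has squared $L^2$ norm $a^l$.

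**Theorem 2.3.**

1. *(Brailovskaya and van Handel [8].) Let $W_1,\dots,W_q$ be independent symmetric $n\times n$ matrices whose entries are independent up to symmetry, centered, and $O(n^{-1/2})$. Suppose that $\|EW_i^2-aI\|\to0$. Then $\|f(W_1,\dots,W_q)\|\to\|f(\mathsf s_1,\dots,\mathsf s_q)\|$ in probability for every noncommutative polynomial $f$.*
2. *(Bożejko; see [7].) A linear combination of reduced words of length $l$ has norm at most $l+1$ times its $L^2$ norm.*

## 3 The basic setup

Let $K=mT(1+\lambda)\log n$ and $w=K^{C_0}$, where $C_0$ is a large absolute constant. We write $f\lesssim f'$ if $f\le K^{O(1)}f'$, with an absolute exponent that does not depend on $C_0$. Every hidden factor is therefore smaller than any fixed power of $w$ that we use. In particular $\beta,\Delta,|A_e|\lesssim n^{-1/2}$. We may assume $w\le n^{1/20}$, since otherwise Theorem 1.1 follows from $\mathrm{ov}(h)\le m$.

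An event is *negligible* if its probability is at most $n^{-C}$ for a sufficiently large constant $C$. All variables that we integrate have second moment $n^{O(1)}$, so we ignore negligible events in expectations.

Cut the stream into $w$ equal *segments*, and each segment into $w$ equal *pieces*. Put $D=n/w$ and $d=n/w^2$. By the Chernoff bound for the hypergeometric distribution, the following fails with negligible probability:

(O) Every vertex lies in at most $(1+1/w)d$ pairs of each piece.

Fix an order satisfying (O), and fix the algorithm's random bits. A *step* is the reading of one segment, so there are $Tw$ steps. The transcript $M_t$ lists the memory contents after each piece read in the first $t$ steps. Its entropy is at most $Tw^2s\lesssim w^2s$.

The graphs that produce a given value of $M_t$ form a product $\prod_j\mathcal A_j$, where $\mathcal A_j$ is a set of values of piece $j$. The set $\mathcal A_j$ changes only when piece $j$ is read. In particular, the pieces are independent given $(M_t,\sigma)$.

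Let $J$ be a symmetric matrix supported on a segment. We write $J_j$ for its restriction to piece $j$, and $\hat J$ for the $wn\times n$ matrix obtained by stacking the $J_j$. Let $\|\hat J\|_{(d)}$ be the largest norm of a submatrix formed by $d$ rows.

**Lemma 3.1.** Let $Y'$ be the restriction of $Y$ to a fixed subset of a segment. Outside a negligible event, every row of $Y'X$ has norm $\lesssim\sqrt D$, and
$$\|Y'\|^2\lesssim D,\qquad\|\hat Y'\|^2\le(1+w^{-1/3})D,\qquad\|\hat Y'\|_{(d)}^2\lesssim d .$$

**Proof.** Condition on $\sigma$. The entries are independent and bounded, with means $\lesssim n^{-1/2}$ and variances $1+O(\Delta)$. Hoeffding's inequality gives the bound on rows. Matrix Bernstein gives $\|Y'\|^2\lesssim D$ and $\|Y'_j\|^2\lesssim d$.

Next, $\|\hat Y'\|^2=\|\sum_j(Y'_j)^2\|$. The $w$ summands are independent, and each has a mean of norm at most $(1+2/w)d$. Replace a summand by zero on the negligible event that its norm bound fails. Matrix Bernstein then bounds the deviation of the sum by $\lesssim d\sqrt w=D/\sqrt w$.

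Finally, fix $d$ rows of $\hat Y'$. This submatrix has $O(d)$ nonzero entries in each row and column, so its expected norm is $\lesssim\sqrt d$. The norm is a convex $\sqrt2$-Lipschitz function of the entries. Apply Theorem 2.1(1) and a union bound over the at most $(wn)^d$ sets of rows. ■

By Jensen's and Markov's inequalities, the three norm bounds also hold for conditional expectations of $Y'$, with $2w^{-1/3}$ in place of $w^{-1/3}$.

The next lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau [5].

**Lemma 3.2.** Let $Y'$ be as in Lemma 3.1. There is a random matrix $\Phi$, generated from $(\sigma,Y')$ and independent noise, for which the following hold outside negligible events.

1. Given $Y'$, the matrix $X$ is centered and has convex concentration $\lesssim1$.
2. Given $Y'$, the matrix $\bar X=E[X\mid Y',\Phi]$ is centered and has convex concentration $\lesssim w^{-1/6}$.
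3. Given $(Y',\Phi)$, the labels are independent, and each value has probability $(1\pm w^{-1/7})/m$.

**Proof.** Centering follows from the symmetry among labels. The law of $\sigma$ given $Y'$ is proportional to $\exp(\frac12\operatorname{tr}X^\top\Gamma X)$, where on the observed pairs
$$\Gamma_e=\frac1m\log\frac{1+\beta(m-1)Y_e}{1-\beta Y_e}=\beta Y_e+O(m\beta^2).$$
By Lemma 3.1, $\|\Gamma\|\lesssim w^{-1/2}$. Let $\kappa=w^{-1/3}$ and $\Sigma=\kappa I+\Gamma$. Since $\|x_v\|$ is constant, replacing $\Gamma$ by $\Sigma$ does not change the law.

Let $\Phi=\Sigma X+\Sigma^{1/2}G_0$, where $G_0$ is a standard Gaussian matrix. The joint density of $(\sigma,\Phi)$ given $Y'$ is proportional to
$$\exp\big(-\tfrac12\operatorname{tr}\Phi^\top\Sigma^{-1}\Phi+\langle\Phi,X\rangle\big).$$
So the labels are independent given $\Phi$. The rows of $\Phi$ have norm $\lesssim\sqrt\kappa$ by Lemma 3.1, which proves (3).

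The covariance of $X$ given $\Phi$ has norm at most $m$. Hence the negative log-density of $\Phi$ has Hessian at least $(1/(2\kappa)-m)I\succeq I/(4\kappa)$, and $\bar X$ is an $m$-Lipschitz function of $\Phi$. Theorem 2.1(2) gives (2).

For (1), let $f$ be convex and 1-Lipschitz. Given $\Phi$, the variable $f(X)$ is subgaussian at scale $O(\sqrt m)$ by Theorem 2.1(1). The gradient of $E[f(X)\mid\Phi]$ is $\mathrm{Cov}(f(X),X\mid\Phi)$, whose norm is $O(m)$. Apply Theorem 2.1(2) to this conditional mean. ■

### 3.1 Measuring the evidence

Let $\sigma^{u\to a}$ be $\sigma$ with the label of $u$ changed to $a$. Let $\Lambda_{j,u}(a)$ be the likelihood ratio of piece $j$ under $\sigma^{u\to a}$ relative to $\sigma$. Explicitly,
$$\Lambda_{j,u}(a)=\prod_{v:\,uv\text{ in piece }j}\big(1+c_{uv}(a)(Y_{uv}-A_{uv})\big),\qquad c_{uv}(a)=\frac{\beta\sqrt m\,(x_v(a)-x_v(\sigma_u))}{\mathrm{Var}(Y_{uv}\mid\sigma)} .\tag{1}$$
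Given $\sigma$, there are at most $2d$ independent factors, each of mean $1$ and within $\lesssim n^{-1/2}$ of $1$. Thus $E(\Lambda_{j,u}(a)-1)^2\lesssim w^{-2}$. Outside a negligible event, any fixed subproduct is within $\lesssim1/w$ of $1$.

At time $t$, define vectors in $\mathbb R^m$ by
$$y_{j,u}(a)=E[\Lambda_{j,u}(a)\mid M_t,\sigma]-1=\frac{P[\mathcal A_j\mid\sigma^{u\to a}]}{P[\mathcal A_j\mid\sigma]}-1,$$
and let $z_{j,u}$ be the projection of $y_{j,u}/\sqrt m$ onto $\mathbf 1^\perp$. We call $z_{j,u}$ the *evidence* on $u$ from piece $j$. It changes only when that piece is read, and is zero before the first reading. Since $y_{j,u}(\sigma_u)=0$, we have $\|y_{j,u}\|\lesssim\|z_{j,u}\|$. Outside a negligible event,
$$\|z_{j,u}\|\lesssim1/w .\tag{2}$$

We stop the analysis when the transcript becomes too informative. Let $\ell_t=\log(P[M_t\mid\sigma]/P[M_t])$. Let $\Theta$ be an independent exponential variable of mean $\theta=n/w^5$, and let $\mathcal E_t$ be the event that $\ell_0,\dots,\ell_t\le\Theta$. With $j$ ranging over the pieces read in step $t$, put
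$$Z_t=\sum_{j,u}\|z_{j,u}\|^2,\qquad F_t=E[Z_t;\mathcal E_{t-1}],\qquad F'_t=w^2E\Big[\sum_{j,u}\|z_{j,u}\|^4;\mathcal E_t\Big],\qquad I_t=E[\ell_t^+;\mathcal E_{t-1}].$$
These quantities are zero for $t\le0$. As $\Theta$ is memoryless,
$$P[\mathcal E_t^c]\le(I_1+\dots+I_t)/\theta .\tag{3}$$

Let $\gamma(\sigma)=P[\mathcal E_{t-1}\mid M_t,\sigma]=\exp(-\max_{t'<t}\ell_{t'}/\theta)$. For a set $\mathcal J$ of pieces, let $\chi_u^{\mathcal J}$ be the mean of $x_u$ when the label $a$ has probability proportional to
$$\gamma(\sigma^{u\to a})\prod_{j\in\mathcal J}(1+y_{j,u}(a)).$$
Write $\chi_u$ when $\mathcal J$ consists of the pieces *not* read in step $t$, and put $Q_t=\sum_uE[\|\chi_u\|^2;\mathcal E_{t-1}]$.

**Lemma 3.3.** Let $e_t=w^{10}+(nP[\mathcal E_{t-1}^c])^{1/2}$ and $0<\delta\le1$. Then
$$Q_t\le(1+\delta)\sum_{t-w<t'<t}F_{t'}+\frac{K^{O(1)}}\delta\Big(\sum_{t-w<t'<t}F'_{t'}+e_t\Big),\qquad I_t\lesssim\sum_{t-w<t'\le t}F_{t'}+e_t .$$

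**Proof.** Fix $\mathcal J$ and $u$, and put $y=\sum_{j\in\mathcal J}y_{j,u}$ and $V=\sum_{j\in\mathcal J}\|y_{j,u}\|^2$. Changing one label multiplies the probability of any graph by $e^{O(\Delta n)}$. It therefore changes $\log\gamma$ by $\lesssim w^5/\sqrt n$. If $\|y\|^2+V$ is below a small absolute constant, Taylor expansion gives
$$\|\chi^{\mathcal J}_u\|\le\Big\|\sum_jz_{j,u}\Big\|+K^{O(1)}\big(\|y\|^2+V+w^5/\sqrt n\big).$$
Otherwise this holds because $\|\chi_u^{\mathcal J}\|\le\sqrt m$.

For real numbers with power sums $p_i$, the fourth elementary symmetric polynomial $\mathsf e_4$ satisfies
$$24\mathsf e_4=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4,$$
so $p_1^4\le48\mathsf e_4+O(p_2^2)$. Apply this to each coordinate of $y$, and use $V^2\lesssim w^2\sum_j\|z_{j,u}\|^4$. Squaring the preceding bound gives
$$\|\chi_u^{\mathcal J}\|^2\le(1+\delta)\sum_j\|z_{j,u}\|^2+\frac{K^{O(1)}}\delta\Big(w^2\sum_j\|z_{j,u}\|^4+\frac{w^{10}}n\Big)+N_u .\tag{4}$$
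Here $N_u$ is a linear combination, with coefficients $\lesssim1/\delta$, of products of two or four entries $y_{j,u}(a)$ from distinct pieces.

The pieces are independent given $(M_t,\sigma)$. Hence $N_u=E[\tilde N_u\mid M_t,\sigma]$, where $\tilde N_u$ has $\Lambda-1$ in place of $y$. The products in $\tilde N_u$ have mean zero, and products over different sets of pieces are orthogonal. So $E\tilde N_u^2\lesssim\delta^{-2}$. For $u\ne u'$, each product in $\tilde N_u$ has a factor from a piece that does not contain $uu'$. Therefore $E\tilde N_u\tilde N_{u'}=0$, and
$$\Big|E\Big[\sum_uN_u;\mathcal E_{t-1}\Big]\Big|=\Big|E\Big[\sum_uN_u;\mathcal E_{t-1}^c\Big]\Big|\lesssim e_t/\delta .$$
Sum (4) over $u$ and integrate over $\mathcal E_{t-1}$. The first claim follows because the events $\mathcal E_{t'}$ are nested.

For the second claim, take $\delta=1$ and let $\mathcal J$ contain all pieces. By (2), the fourth powers in (4) contribute $\lesssim\sum_j\|z_{j,u}\|^2$. Let $\pi$ be the uniform law of $\sigma$ and $\nu$ its law given $(M_t,\mathcal E_{t-1})$. Then $\|\chi_u^{\mathcal J}\|^2$ is the chi-square divergence from uniform of the $\nu$-law of $\sigma_u$ given the other labels. Tensorization of entropy gives
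$$\mathrm{KL}(\nu\|\pi)\le\sum_uE_\nu\|\chi_u^{\mathcal J}\|^2.$$
To finish, use $\ell_t\le\log(d\nu/d\pi)+\log(1/\gamma)$, together with $E_\nu\log^+(d\nu/d\pi)\le\mathrm{KL}(\nu\|\pi)+1$ and $\gamma\log(1/\gamma)\le1$. ■

## 4 The revealing procedure

Fix a step $t$ and write $M=M_t$. In this section and the next, $Y$ denotes only the segment read in this step. Let $\mathcal E$ be any event determined by $(M,\sigma,\Theta)$, and put
$$\mathbf E[\,\cdot\,]=E[\,\cdot\,;\mathcal E],\qquad\Psi=\mathbf E\ell_t^++w^3s/n .$$
Given $(M,\sigma)$, the event $\mathcal E$ is independent of the graph. If $\nu$ is the law of $\sigma$ given $(M,\mathcal E)$, then $d\nu/d\pi\le e^{\ell_t}/P[\mathcal E\mid M]$. Hence
$$\mathbf E\,\mathrm{KL}(\nu\|\pi)\le\mathbf E\ell_t^++1.\tag{5}$$

Reveal the $N$ pairs of the segment in an independent uniformly random order. Let $Y_{\le i}$ consist of the first $i$ pairs and their values. For a pair $e$ that is not yet revealed, define
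$$J^i_e=E[Y_e\mid M,Y_{\le i},\mathcal E],\qquad B^i_e=E[Y_e\mid M,Y_{\le i},\sigma]-A_e,\qquad\bar A^i_e=E[A_e\mid Y_{\le i}].$$
All other entries of these symmetric matrices are zero. The matrix $B^i$ estimates the noise with knowledge of the labels. We will show that it is close to $J^i$, which is defined without that knowledge.

Let $H_i$ be the relative entropy of the law of $\sigma$ given $(M,Y_{\le i},\mathcal E)$ with respect to its law given $Y_{\le i}$. Write
$$\sum\nolimits^*f_i=\sum_{i=0}^{N-1}\frac{f_i}{N-i}.$$
Note that $\sum^*1\lesssim1$.

**Lemma 4.1.** The following hold.

1. $\sum^*\mathbf E(\|J^i\|_F^2+\|B^i\|_F^2)\lesssim w^2s$.
2. $\mathbf EH_i\lesssim\Psi$ for $0\le i\le N$.
3. $\sum^*\mathbf E\|B^i-J^i\|_F^2\lesssim w^{-1/2}\Psi$.

**Proof.** By Lemma 3.2(1), $\|E[XX^\top\mid Y_{\le i}]\|\lesssim1$. Hence $\|\bar A^i\|_F^2\lesssim\beta^2n\lesssim1$. The chain rule then gives
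$$\mathrm{KL}(P_Y\|P_0)\le\sum\nolimits^*E\|\bar A^i\|_F^2\lesssim1,\tag{6}$$
where $P_Y$ is the unconditional law of the segment.

By Pinsker's inequality and the chain rule, the two sums in item 1 are at most constant multiples of $I(Y;M,\mathbf 1_{\mathcal E})+\mathrm{KL}(P_Y\|P_0)$ and $I(Y;M\mid\sigma)$, where $I(\cdot\,;\cdot)$ is mutual information. The entropy bound on $M$ proves item 1.

We bound the other two quantities in terms of
$$R=\sum\nolimits^*\mathbf E\Big|\sum_eA_eJ_e^i\Big| .$$
Consider the process
$$b_i=\log\frac{P[Y_{\le i}\mid M,\sigma]}{P[Y_{\le i}\mid M,\mathcal E]\prod_{e\text{ revealed}}(1+A_eY_e)} .$$
For unrevealed $e$, tilt the law of $Y_e$ given $(M,Y_{\le i},\mathcal E)$ by the density $(1+A_eY_e)/(1+A_eJ^i_e)$. Since $Y_e^2=1+cY_e$ for a bounded constant $c$, the tilted law has mean $J_e^i+A_e+O(|A_eJ^i_e|)$. Let $\kappa^i_e$ be the relative entropy of the law of $Y_e$ given $(M,Y_{\le i},\sigma)$ with respect to the tilted law. Then
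$$\mathbf E[b_{i+1}-b_i]=\frac1{N-i}\,\mathbf E\sum_e\big(\kappa_e^i-\log(1+A_eJ^i_e)\big).\tag{7}$$

Let $\mathcal A$ be the set of values of the segment consistent with $M$, and put $\rho=P_0[\mathcal A]/P[\mathcal A\mid\sigma]$. By the product structure,
$$b_N=\log\frac{P_0[Y\mid\mathcal A]}{P[Y\mid M,\mathcal E]}+\log\rho .$$
The first term has nonpositive mean given $(M,\mathcal E)$. Also $E\rho=1$, because $\rho\,P[M\mid\sigma]$ is the law of the transcript when this segment is drawn from $P_0$. Thus $\mathbf Eb_N\le1$, and (7) yields
$$\sum\nolimits^*\mathbf E\sum_e\kappa^i_e\le R+1.\tag{8}$$
Item 1 gives $\sum^*\mathbf E\sum_e(A_eJ_e^i)^2\lesssim w^2s/n\le\Psi/w$. So by (8) and Pinsker's inequality,
$$\sum\nolimits^*\mathbf E\|B^i-J^i\|_F^2\lesssim R+\Psi/w .\tag{9}$$
In the same way, (7) and (8) give $\mathbf Eb_i\lesssim R+\Psi/w$ for every $i$. By Bayes' rule,
$$\frac{P[\sigma\mid M,Y_{\le i},\mathcal E]}{P[\sigma\mid Y_{\le i}]}=\frac{d\nu}{d\pi}\cdot e^{b_i}\cdot\frac{P[Y_{\le i}]}{P_0[Y_{\le i}]} .$$
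By (6), the positive part of the logarithm of the last factor has mean $\lesssim1$. Together with (5), this gives
$$\mathbf EH_i\lesssim\Psi+R.\tag{10}$$

It remains to bound $R$. Split $A_e$ as $(A_e-\bar A^i_e)+\bar A_e^i$. Given $(M,Y_{\le i},\mathcal E)$, the matrix $J^i$ is fixed and has norm $\lesssim\sqrt D$. The sum $\sum_e(A_e-\bar A^i_e)J_e^i$ is the quadratic form $\frac\beta2\operatorname{tr}X^\top J^iX$, centered under the law of $\sigma$ given $Y_{\le i}$. By Lemma 3.2(1) and Corollary 2.2,
$$\mathbf E\Big|\sum_e(A_e-\bar A^i_e)J^i_e\Big|\lesssim\beta\sqrt D\;\mathbf E\big[H_i+1+\|J^i\|_F^2/D\big].$$
For the other part, Jensen's inequality gives $\mathbf E|\sum_e\bar A^i_eJ_e^i|\le E|\sum_e\bar A^i_eY_e|$. This is $\lesssim1$. Indeed, given $Y_{\le i}$, the sum $\sum_e\bar A_e^i(Y_e-A_e)$ is centered with variance $\lesssim1$. The quadratic form $\sum_e\bar A^i_eA_e$ has mean $\sum_e(\bar A_e^i)^2\lesssim1$, and mean deviation $\lesssim1$ by Corollary 2.2.

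Since $\beta\sqrt D\lesssim w^{-1/2}$, item 1 and (10) give $R\lesssim w^{-1/2}(\Psi+R)$. Hence $R\lesssim w^{-1/2}\Psi$. Substituting in (9) and (10) completes the proof. ■

Let $\mathbf z$ be the $wn\times m$ matrix whose rows are the $z_{j,u}$ of this segment, so $Z_t=\|\mathbf z\|_F^2$.

**Lemma 4.2.** We have $\mathbf E\|\mathbf z-\beta\hat B^0X\|_F^2\lesssim\Psi/w^3$ and $\mathbf EZ_t\lesssim\Psi/w$.

**Proof.** A stacked matrix has at most $2d$ nonzero entries in a row. By Cauchy–Schwarz,
$$\|(\hat B^i-\hat J^i)X\|_F^2\lesssim d\,\|B^i-J^i\|_F^2 .\tag{11}$$
Corollary 2.2 gives $\mathbf E\|\hat J^iX\|_F^2\lesssim\mathbf E[\|J^i\|_F^2+D(H_i+1)]$. Therefore, by Lemma 4.1,
$$\sum\nolimits^*\mathbf E\|\hat B^iX\|_F^2\lesssim D\Psi .\tag{12}$$
The tower property gives
$$E[B^i\mid M,\sigma]=(1-i/N)B^0,\quad\text{and hence}\quad B^0=\sum\nolimits^*E[B^i\mid M,\sigma].\tag{13}$$

Let $\Lambda^i_{j,u}(a)$ be the product in (1) restricted to the first $i$ revealed pairs. Telescoping this product,
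$$y_{j,u}(a)=\sum\nolimits^*E\Big[\Lambda^i_{j,u}(a)\sum_vc_{uv}(a)(B_j^i)_{uv}\;\Big|\;M,\sigma\Big].$$
If we replace both $\Lambda^i_{j,u}(a)$ and the denominator of $c_{uv}(a)$ by $1$, then (13) shows that $\mathbf z$ becomes $\beta\hat B^0X$.

We bound the squared errors using Jensen's inequality and $\sum^*1\lesssim1$. The denominator is $1+O(\Delta)$, so replacing it costs $\lesssim\beta^2\Delta^2d\cdot w^2s\lesssim s/n$ by Lemma 4.1(1). Since $|\Lambda^i_{j,u}(a)-1|\lesssim1/w$, the other replacement costs $\lesssim\beta^2w^{-2}D\Psi$ by (12). Both are $\lesssim\Psi/w^3$.

Finally, (12) and (13) give $\beta^2\mathbf E\|\hat B^0X\|_F^2\lesssim\Psi/w$. ■

## 5 The lower bound

Lemma 4.2 bounds the evidence from a segment up to a factor $K^{O(1)}$. We now obtain the exact constant, and show that the evidence is spread over many vertices. Put
$$\delta=w^{-1/20},\qquad\Xi_t=w^{-1/4}I_t+w^4s/n .$$

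**Lemma 5.1.** For every step $t$,
$$F_t\le(1+\delta)\frac\lambda wQ_t+\frac{K^{O(1)}}{\delta w}\,\Xi_t,\qquad F'_t\lesssim\frac1w\Big(\frac{Q_t}w+F_t+\Xi_t\Big).$$

**Proof.** Apply Section 4 with $\mathcal E=\mathcal E_{t-1}$. By Lemma 4.1 and averaging, there is $i\le w^{-1/4}N$ such that $J=J^i$ satisfies
$$\mathbf E\|J\|_F^2\lesssim w^{9/4}s,\qquad\mathbf E\|B^i-J\|_F^2\lesssim w^{-1/4}\Psi .$$
Put $\beta'=\beta/(1-i/N)$. By Lemma 4.2, (11) and (13),
$$\mathbf E\big\|\mathbf z-\beta'E[\hat JX\mid M,\sigma]\big\|_F^2\lesssim\Xi_t/w .$$

Take $\Phi$ and $\bar X$ from Lemma 3.2 for the whole segment. Let $\mathcal H$ consist of $M$, $Y$, $\Phi$ and the revealing order. Write $X=\bar X+\mu+\xi$, where
$$\mu_v=E[x_v\mid\mathcal H,\mathcal E,\sigma_1,\dots,\sigma_{v-1}]-\bar x_v .$$
Given $(\mathcal H,\mathcal E)$, the matrix $J$ is fixed and the rows of $\xi$ are martingale differences. Hence $\mathbf E\|\hat J\xi\|_F^2\le m\mathbf E\|J\|_F^2$.

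By data processing, the law of $\Phi$ given $(M,Y,\mathcal E)$ has relative entropy at most $H_N$ with respect to its law given $Y$. Lemma 3.2(2) and Corollary 2.2 therefore give
$$\mathbf E\|\hat J\bar X\|_F^2\lesssim w^{-1/3}(\mathbf E\|J\|_F^2+D\Psi).$$
Combining these bounds,
$$\mathbf E\big\|\mathbf z-\beta'E[\hat J\mu\mid M,\sigma]\big\|_F^2\lesssim\Xi_t/w .\tag{14}$$

We next bound $\mu$. Given $(\mathcal H,\mathcal E)$, the law of $\sigma$ is proportional to
$$P[\sigma\mid Y,\Phi]\;\gamma(\sigma)\prod_{j\text{ outside the segment}}P[\mathcal A_j\mid\sigma].$$
Condition also on all labels other than $\sigma_v$. Then $\sigma_v=a$ has probability $\pi_a\omega_a/\bar\omega$, where $\pi_a=P[\sigma_v=a\mid Y,\Phi]$, the $\omega_a$ are the weights that define $\chi_v$, scaled to have average $1$, and $\bar\omega=\sum_a\pi_a\omega_a$. By Lemma 3.2(3), the squared distance of the resulting mean from $\bar x_v$ is
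$$\frac m{\bar\omega^2}\sum_a\pi_a^2(\omega_a-\bar\omega)^2\le(1+O(w^{-1/7}))\sum_a\pi_a(\omega_a-1)^2\le(1+O(w^{-1/7}))\|\chi_v\|^2 .$$
By Jensen's inequality, $\mathbf E\|\mu\|_F^2\le(1+O(w^{-1/7}))Q_t$.

The same $\mu$ serves all the pieces of the segment, and $\|\hat J\|^2\le(1+2w^{-1/3})D$ by Lemma 3.1. Since $\beta^2D=\lambda/w$,
$$\beta'^2\,\mathbf E\|\hat J\mu\|_F^2\le(1+\delta/3)\frac\lambda wQ_t .$$
With (14), this proves the bound on $F_t$.

To bound $F'_t$, let $U$ index the $d$ longest rows of $\mathbf z$. By (2), (14) and $\|\hat J\|_{(d)}^2\lesssim d$, these rows contribute
$$\lesssim\mathbf E\sum_{(j,u)\in U}\|z_{j,u}\|^2\lesssim\beta^2d\,Q_t+\Xi_t/w\lesssim Q_t/w^2+\Xi_t/w .$$
Every other row has squared norm at most $Z_t/d$. When $Z_t\le\theta$, these rows add at most $w^2Z_t^2/d\le Z_t/w$, which contributes at most $F_t/w$.

The remaining event is $\mathcal E'=\mathcal E_t\cap\{Z_t>\theta\}$. By (2), it contributes $\lesssim E[Z_t;\mathcal E']$. On this event $\ell_t^+\le\Theta\lesssim\theta<Z_t$, apart from a negligible set. Lemma 4.2, applied to $\mathcal E'$, gives
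$$E[Z_t;\mathcal E']\lesssim\big(E[Z_t;\mathcal E']+w^3s/n\big)/w .$$
Hence $E[Z_t;\mathcal E']\lesssim w^2s/n\le\Xi_t/w$. ■

**Proof (Theorem 1.1).** Let $\lambda'=(1+\delta)^4\max(\lambda,1)$, $g'=g(\lambda')$, and
$$a_t=w^{11}\,\frac sn\,e^{g't/w}.$$
We show by induction on $t$ that
$$F_t\le a_t/w,\qquad F'_t\le w^{-6/5}a_t,\qquad I_t\le wa_t .$$

Assume this for earlier steps. The equation defining $g'$ gives
$$\sum_{t-w<t'<t}F_{t'}\le a_t\int_0^1e^{-g'u}\,du=a_t/\lambda' .$$
By (3), $nP[\mathcal E_{t-1}^c]\lesssim w^7a_t$. As $a_t\ge w^{11}$, it follows that $e_t\lesssim a_t/w$.

Lemma 3.3 gives $I_t\lesssim a_t+F_t$, and Lemma 4.2 gives $F_t\lesssim(I_t+a_t)/w$. Hence $I_t\lesssim a_t$. This proves the third bound and shows that $\Xi_t\lesssim w^{-1/4}a_t$. By Lemma 3.3 again,
$$Q_t\le(1+\delta)a_t/\lambda'+K^{O(1)}w^{-3/20}a_t\le(1+\delta)^2a_t/\lambda' .$$
Now Lemma 5.1 gives
$$F_t\le\frac{a_t}w\Big(\frac1{1+\delta}+K^{O(1)}w^{-1/5}\Big)\le\frac{a_t}w,\qquad F'_t\lesssim w^{-5/4}a_t .$$
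This completes the induction.

Let $t=Tw$. The output $h$ is determined by $M_t$. By (5) and Corollary 2.2 for the uniform law of $\sigma$,
$$n\,E[\mathrm{ov}(h)]=E\|X^\top h\|^2\lesssim I_t+1+nP[\mathcal E_{t-1}^c]\lesssim w^{18}\,\frac sn\,e^{g'T}.$$
The function $g\mapsto g/(1-e^{-g})$ has derivative at least $\frac12$ for $g>0$. Thus $g'T\le g(\lambda)T+O(\delta(1+\lambda)T)\le g(\lambda)T+1$. Since $w=K^{C_0}$, the theorem follows. ■

## 6 The algorithm

Cut the stream into $q$ equal *blocks*, where $q$ is a large constant. Let $Y_t$ be the restriction of $Y$ to block $t$, with the index read modulo $q$. Let $L$ be another large constant and put $\tau=Lq+1$. The following procedure makes $L$ passes. Its input is a matrix with $n$ rows.

**Sweep**$(S)$:

1. Set $u_0\leftarrow S$, and $u_t\leftarrow0$ for $t<0$.
2. **For** $t=1,\dots,Lq$: while reading block $t$, compute $u_t\leftarrow\beta Y_t(u_{t-1}+\dots+u_{t-q+1})$, and then discard $u_{t-q+1}$.
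3. **Return** $u_{\tau-1}+\dots+u_{\tau-q+1}$.

The sum in line 2 omits $u_{t-q}$, the previous contribution of the same block. The main algorithm repeats this procedure from a random start. The numbers $j_0$ and $j_1$ are chosen below.

**Amplify**:

1. Let $S_0$ be an $n\times b$ matrix of independent random signs, where $b=n^{\alpha-1}\log n$.
2. **For** $j=1,\dots,j_0+j_1$: set $S_j\leftarrow\text{Sweep}(S_{j-1})$.
3. **Output** a top left singular vector of the $S_j$ for which $\|S_j\|/\|S_{j-1}\|$ is largest.

Only the current matrices and the best vector so far are stored. Let $\Pi$ be the orthogonal projection onto the column space of $X$. Let $a=\lambda/q$, and define $\varrho$ by
$$a\sum_{i=1}^{q-1}\varrho^{-i}=1 .$$
This is a Riemann sum for the equation $\lambda\int_0^1e^{-gu}du=1$. So $q\log\varrho\to g(\lambda)$ as $q\to\infty$, and we may assume $\varrho>1$.

**Lemma 6.1.** There is $C=C(\lambda,q)\ge1$ with the following property. For every $\eta>0$ and all sufficiently large fixed $L$, with probability $1-o(1)$, some positive multiple $\mathcal T$ of the linear map computed by Sweep satisfies:

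1. $\mathcal T$ is the sum of a matrix of rank at most $\tau m$ and a matrix of norm at most $C\tau^2\varrho^{-\tau/2}$.
2. $\frac12\le\|\mathcal T\|\le C$ and $\|\mathcal T^2-\mathcal T\|\le\eta$.
3. $\|\Pi\mathcal Tv\|\ge\|\mathcal Tv\|/C-\eta\|v\|$ for every $v$.

**Proof.** Matrix errors $o(1)$ are in operator norm, in probability, as $n\to\infty$. Concentration of the cluster sizes gives $XX^\top/n=\Pi+o(1)$.

The indicator matrix of a block is within $n^{1/2+o(1)}$ in norm of the matrix with all entries $1/q$. This follows from matrix Bernstein by sampling the pairs independently and conditioning on their number. Entrywise multiplication by $XX^\top$ increases norms by a factor of at most $m$. Therefore
$$\beta Y_t=W_t+a\Pi+o(1),\qquad\text{where }W_t=\beta\big(Y_t-E[Y_t\mid\sigma,\text{order}]\big).$$
Given a typical order and $\sigma$, the matrices $W_1,\dots,W_q$ satisfy the assumptions of Theorem 2.3(1).

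We also need the following fact. If $f$ is a fixed word in the $W_i$ and $c_f$ is the trace of the corresponding semicircular word, then
$$\Pi f\Pi=c_f\Pi+o(1).\tag{15}$$
To see this, let $v,v'$ belong to an orthonormal basis of the range of $\Pi$. Their entries are at most $n^{-1/2+o(1)}$ in absolute value. Expand $v^\top fv'$ over walks of length $l$, the length of $f$. Only walks that repeat every edge contribute to the mean. Those with $l/2+1$ vertices traverse a tree twice, and they give $c_f\langle v,v'\rangle+O(n^{-1/4})$ because all block degrees are $n/q+O(n^{2/3})$. The others give at most $n^{-1/2+o(1)}$. Two walks contributing to the variance share an edge and use at most $l+1$ vertices, so the variance is at most $n^{-1+o(1)}$. Chebyshev's inequality and a union bound over $n^{o(1)}$ pairs $v,v'$ prove (15).

For $t'<t$, let $N_{t,t'}$ be the sum of $W_{t_l}\cdots W_{t_1}$ over all sequences $t'<t_1<\dots<t_l<t$ in which every gap, including the first and the last, is less than $q$. The empty product is included when $t-t'<q$. These words are distinct and reduced. Let $c_{t-t'}$ be the sum of $a^l$ over the same sequences.

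The number $ac_j\varrho^{-j}$ is the probability that a random walk with step distribution $(a\varrho^{-i})_{1\le i<q}$ visits $j$. By the renewal theorem, it has a positive limit. Theorem 2.3 and (15) give
$$\|N_{t,t'}\|\le C(t-t')^2\varrho^{(t-t')/2},\qquad\Pi N_{t,t'}\Pi=\mathbf 1[t-t'<q]\,\Pi+o(1).\tag{16}$$

The map $\mathcal S$ computed by Sweep is $N_{\tau,0}$ with each $W_t$ replaced by $\beta Y_t$. Expand it according to the positions of the factors $a\Pi$, and group the terms by the first and last such position. By (16),
$$\mathcal S=N_{\tau,0}+\sum_{0<t'\le t<\tau}b_{t-t'}\,N_{\tau,t}\,\Pi\,N_{t',0}+o(1),\tag{17}$$
where $b_0=a$ and $b_j=a^2c_j$ for $j\ge1$. Let $b_\infty=\lim b_j\varrho^{-j}>0$, and put
$$U=\sum_{0<t<\tau}\varrho^{t-\tau}N_{\tau,t},\qquad U'=\sum_{0<t<\tau}\varrho^{-t}N_{t,0}.$$
By (16), the norms of the terms in these sums are summable uniformly in $L$. Hence $\varrho^{-\tau}\mathcal S=b_\infty U\Pi U'$, up to an error that is arbitrarily small when $L$ is large.

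By (16), $\Pi U\Pi=a^{-1}\Pi+o(1)$. By (15), $\Pi U'U\Pi=c'\Pi+o(1)$ for a number $c'$ that is bounded uniformly in $L$. All coefficients and all traces of words are nonnegative, so the empty words alone give $c'\ge a^{-2}$.

Let $\mathcal T=\mathcal S/(b_\infty c'\varrho^\tau)$. Item 1 follows from (16) and (17). The matrix $U\Pi U'/c'$ is idempotent up to $o(1)$ and fixes $U\Pi$ up to $o(1)$, which gives item 2. For $y$ in the range of $\Pi$ we have $\|\Pi Uy\|\ge(a^{-1}-o(1))\|Uy\|/\|U\|$, which gives item 3. ■

**Proof (Theorem 1.2).** Let $\epsilon'=\min(\epsilon,1)/10$. Choose $q$ so that $q\log\varrho\ge(1-\epsilon')g(\lambda)$, and take $C$ from Lemma 6.1. Put $\vartheta=\frac13(2C)^{-1/\epsilon'}$ and $\eta=\vartheta/(2C)$. Choose $L$ so large that the lemma applies and $C\tau^2\le\varrho^{\epsilon'\tau/2}$. Set
$$j_0=\frac{\log(n/b)}{(1-\epsilon')\tau\log\varrho},\qquad j_1=\epsilon'j_0 .$$
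The number of passes is $L(j_0+j_1)\le(1+\epsilon)(2-\alpha)\log n/g(\lambda)$. Scaling Sweep does not affect the output, so we may assume $S_j=\mathcal T^jS_0$.

By Lemma 6.1(1), $\mathcal T^{j_0}$ is the sum of a matrix of norm at most $\sqrt{b/n}$ and a matrix of rank at most $j_0\tau m=n^{o(1)}$. The latter has norm at most $2C^{j_0}$ and is independent of $S_0$. We use $\|S_0\|=O(\sqrt n)$ for the first part, and the expected squared Frobenius norm for the second. With probability $1-o(1)$, this gives
$$\|S_{j_0}\|\le n^{o(1)}C^{j_0}\sqrt b .$$

If $\|\mathcal Tv\|\ge\frac12\|v\|$, then Lemma 6.1(2) gives $\|\mathcal T^2v\|\ge\|\mathcal Tv\|-\eta\|v\|\ge\frac12\|\mathcal Tv\|$. Thus $\|\mathcal T^j\|\ge2^{-j}$ for all $j$. For a unit vector $v$ independent of $S_0$, Chebyshev's inequality gives $\|S_0^\top v\|\ge\frac12\sqrt b$ with probability $1-o(1)$. Taking $v$ to be a top right singular vector of $\mathcal T^{j_0+j_1}$, we get
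$$\|S_{j_0+j_1}\|\ge2^{-j_0-j_1-1}\sqrt b .$$
Since $j_1=\Omega(\log n)$, one of the last $j_1$ ratios $\|S_j\|/\|S_{j-1}\|$ is at least $\vartheta$.

The output therefore has the form $h=\mathcal Tv$ with $\|v\|\le1/\vartheta$. By Lemma 6.1(3), $\|\Pi h\|\ge1/C-\eta/\vartheta=1/(2C)$, so $\mathrm{ov}(h)\ge1/(5C^2)$.

Finally, the algorithm stores $O(nb)$ numbers. It applies $O(\log n)$ linear maps of bounded norm, so rounding errors grow by at most a factor $n^{O(1)}$, and every $\|S_j\|$ is at least $n^{-O(1)}$. Hence $O(\log n)$ bits per number suffice. The singular values and vectors are needed only to a small constant relative accuracy in the attained norm, which power iteration on the stored matrices provides in polynomial time. ■

## List of Symbols

| Symbol | Meaning | Section |
|---|---|---|
| $T,\ s$ | Passes and bits of memory | 1 |
| $\lambda,\ g(\lambda)$ | Signal-to-noise ratio and amplification rate | 1 |
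| $X,\ Y,\ A$ | Label matrix, normalized adjacency matrix, and its mean given $\sigma$ | 2 |
| $\beta$ | $\sqrt{\lambda/n}$ | 2 |
| $K$ | $mT(1+\lambda)\log n$ | 3 |
| $w$ | Segments per pass, and pieces per segment | 3 |
| $D,\ d$ | $n/w$ and $n/w^2$ | 3 |
| $M_t$ | Transcript after step $t$ | 3 |
| $z_{j,u}$ | Evidence on vertex $u$ from piece $j$ | 3.1 |
| $\ell_t,\ \mathcal E_t$ | Information density, and the event of not having stopped | 3.1 |
| $F_t,\ F'_t$ | Second and scaled fourth moments of the evidence in step $t$ | 3.1 |
| $I_t$ | $E[\ell_t^+;\mathcal E_{t-1}]$ | 3.1 |
| $Q_t$ | Strength of the evidence from the other segments | 3.1 |
| $B^i,\ J^i$ | Noise estimates with and without the labels | 4 |
| $q,\ \varrho$ | Blocks per pass, and growth factor per block | 6 |
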